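\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}

\title{The Adaptivity Gap of Influence Maximization\\ with Myopic Feedback Is at Most $7/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much adaptivity helps in influence maximization under the independent cascade model when the feedback is \emph{myopic}, that is, when a seed reveals only which of its own out-going edges are live.
We show that the \emph{adaptivity gap} is at most $7/4$ on every directed graph.
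This improves the bound $4$ of Peng and Chen (2019) and the bound $2e/(e-1)\approx 3.164$ of D'Angelo, Poddar and Vinci (2021), and is within $11\%$ of the known lower bound $e/(e-1)\approx 1.582$.
The guarantee holds node by node: sampling seeds independently, with the probabilities with which an adaptive policy selects them, activates every node with at least $4/7$ of its activation probability under the policy.
The bound therefore extends to all matroid constraints, for which we also show that the gap is strictly larger than $e/(e-1)$.
As a consequence of the upper bound, non-adaptive greedy obtains at least $\frac47(1-\frac1e)\approx 0.361$ of the optimal adaptive influence spread.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ seed nodes of a network from which a random diffusion reaches as many nodes as possible in expectation~\cite{KKT03}.
In its adaptive version~\cite{GK11}, seeds are chosen one at a time and each choice may depend on what has been observed so far.
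With \emph{full-adoption feedback} one observes the whole cascade of each seed, and with \emph{myopic feedback} only its first step.
The value of these observations is measured by the \emph{adaptivity gap}, the largest possible ratio of the adaptive optimum to the non-adaptive optimum.

This paper concerns myopic feedback in the independent cascade (IC) model.
The problem is not adaptive submodular, because the edges that a seed reveals may also carry the influence of other seeds.
Peng and Chen~\cite{PC19} nevertheless proved that the gap lies between $e/(e-1)$ and $4$.
D'Angelo, Poddar and Vinci~\cite{DPV21} lowered the upper bound to $2e/(e-1)$, which to our knowledge is the best bound in the literature (see also the recent account in~\cite{AH26}).

Our main result is that the gap is at most $7/4$ (Theorem~\ref{thm:upper}).
The earlier proofs give every seed extra chances to activate its neighbors, and then pay for these chances.
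Our proof also uses the fact that a node cannot be a seed and a non-seed in the same run.
If a policy selects a node often, then the edges of that node are rarely unobserved, and their unobserved state has little effect on the policy's success.
We turn this observation into a bound on the jumps of a martingale, and exploit it by induction over a backward exploration of the graph.

We give two further results.
The upper bound holds for every matroid constraint, and for a partition matroid we show that the gap can exceed $e/(e-1)$ (Theorem~\ref{thm:lower}).
Thus independent sampling from a policy's seed probabilities cannot prove the bound $e/(e-1)$.
We also raise the guarantee of non-adaptive greedy against the adaptive optimum from $\frac12(1-\frac1e)$~\cite{DPV21} to $\frac47(1-\frac1e)$ (Theorem~\ref{thm:greedy}).
We do not determine the gap exactly: under a cardinality constraint it now lies in $[e/(e-1),\,7/4]$.
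Proofs omitted from the main text are given in full in the appendix.

\paragraph{Related Work.}
Kempe, Kleinberg and Tardos~\cite{KKT03} formulated influence maximization and proved that its objective is submodular.
Golovin and Krause~\cite{GK11} introduced the two feedback models.
Gaps under full-adoption feedback are studied in~\cite{CP19,DPV23,AH26}.
In particular, de Azevedo and Hennebelle~\cite{AH26} prove a lower bound of $(3+\sqrt5)/2\approx2.618$ for that model, so our result implies that the worst-case gaps of the two models differ.

For stochastic monotone submodular maximization with independent items, Asadpour and Nazerzadeh~\cite{AN16} showed that the gap under a matroid constraint is exactly $e/(e-1)$.
We follow their plan of sampling from the policy's marginals and then rounding, which was applied to full-adoption feedback in~\cite{CP19} and, node by node, in~\cite{AH26}.
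Another line of work compares a policy with a random walk on its decision tree~\cite{GNS17,BSZ19}, and it is the starting point of~\cite{PC19}.

Several of our tools come from elsewhere.
Running the policy on an independent copy of the realization is an idea from~\cite{BSZ19,PC19,DPV21}.
Backward search from a target underlies reverse influence sampling~\cite{BBCL14}.
Our analysis of this search draws on martingale arguments along decision trees~\cite{OS07}, on the comparison of a process with its compensator~\cite{Len77}, and on Burkholder's method of proving a martingale inequality through a one-step inequality~\cite{Bur84}.

\section{Model and Problem Definition}

\paragraph{Diffusion Model.}
An influence graph $G=(V,E,p)$ is a finite directed graph with a probability $p_e\in[0,1]$ on each edge.
A \emph{realization} $\phi$ declares each edge \emph{live} or \emph{blocked}.
In the random realization $\Phi$, each edge $e$ is live independently with probability $p_e$.
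A seed set $S$ activates the set $\Gamma(S,\phi)$ of nodes reachable from $S$ along live edges, including $S$ itself.
Its \emph{influence spread} is $\sigma(S)=\E[|\Gamma(S,\Phi)|]$.
We write $\phi_S$ for the states of the edges whose tail is in $S$, and $(\phi'_S,\phi_{V\setminus S})$ for the realization that follows $\phi'$ on these edges and $\phi$ on all others.

\paragraph{Influence Maximization Problem.}
Let $\cI$ be the family of feasible seed sets.
The standard problem has the \emph{cardinality constraint} $\cI=\{S:|S|\le k\}$.
More generally, we let $\cI$ consist of the independent sets of a matroid on $V$.
The non-adaptive optimum is $\OPT_N(G,\cI)=\max_{S\in\cI}\sigma(S)$.

Under myopic feedback, selecting $v$ reveals $\phi_v$ and nothing else.
The observations made so far form a \emph{partial realization} $\psi=\phi_S$, where $S=\dom(\psi)$ is the current seed set.
A \emph{policy} $\pi$ maps each partial realization to a new seed or to the decision to stop.
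Let $V(\pi,\phi)$ be its final seed set under $\phi$, and let
\[
\sigma(\pi)=\E\big[|\Gamma(V(\pi,\Phi),\Phi)|\big].
\]
The adaptive optimum $\OPT_A(G,\cI)$ is the maximum of $\sigma(\pi)$ over the policies with $V(\pi,\phi)\in\cI$ for all $\phi$.
A randomized policy is a mixture of deterministic ones, so randomization does not increase this maximum.

\begin{definition}[Adaptivity gap]
The adaptivity gap for a class of constraints is the supremum of $\OPT_A(G,\cI)/\OPT_N(G,\cI)$ over all influence graphs $G$ and all $\cI\ne\{\emptyset\}$ in the class.
\end{definition}

\paragraph{Submodularity and Rounding.}
The function $\sigma$ is monotone and submodular~\cite{KKT03}.
For $x\in[0,1]^V$, let $Z_x$ be a random set that contains each $v$ with probability $x_v$, independently of the other nodes and of $\Phi$.
We use the following consequence of pipage rounding.

\begin{fact}[\cite{CCPV11}]\label{fact:round}
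Let $f:2^V\to\mathbb{R}$ be monotone and submodular, and let $x$ be a convex combination of indicator vectors of independent sets of a matroid on $V$.
Then some independent set $S$ satisfies $f(S)\ge\E[f(Z_x)]$.
\end{fact}

Throughout, $z^+=\max\{z,0\}$ and $\eta(m)=-m\ln m$, with $\eta(0)=0$.

\section{Adaptivity Gap in Myopic Feedback Model}

We first prove the upper bound, and then a lower bound for matroid constraints.

\subsection{Upper Bound on the Adaptivity Gap}\label{sec:upper}

\begin{theorem}\label{thm:upper}
In the IC model with myopic feedback, the adaptivity gap is at most $7/4$ for cardinality constraints, and more generally for matroid constraints.
Moreover, let $\pi$ be any policy and let $x_v=\Pr[v\in V(\pi,\Phi)]$.
Then every node $t$ satisfies
\begin{equation}\label{eq:main}
\Pr[t\in\Gamma(Z_x,\Phi)]\ \ge\ \frac47\,\Pr[t\in\Gamma(V(\pi,\Phi),\Phi)].
\end{equation}
\end{theorem}

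\paragraph{Proof outline.}
Fix $\pi$ and $t$.
We first write the probability that $\pi$ activates $t$ as the mean of a function $H$ of the edges that $\pi$ does not observe.
This function obeys a union bound, and the out-going edges of $v$ can change it by at most $1-x_v$ (Lemma~\ref{lem:hybrid}).

We then reveal the edges one by one, searching backwards from $t$, and give each query a weight $y$.
A query of an edge with probability $p$ accounts for $py$ in the union bound.
If the edge is live, the query also multiplies a surrogate for the failure probability of $Z_x$ by $1-y$.
In a general graph, several edges of one node may be queried at different times, and the surrogate differs from the true failure probability.
The weights are chosen so that it is still an upper bound in expectation (Lemma~\ref{lem:surrogate}).

What remains is a statement about a binary tree, which we prove by two inductions.
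The first gives an entropy bound (Lemma~\ref{lem:entropy}) that is strong when $Z_x$ is likely to succeed.
The second gives a linear bound (Lemma~\ref{lem:linear}).
Its only difficult step is a query after whose live outcome $Z_x$ is likely to succeed.
There the entropy bound provides slack, and the bound on the changes of $H$ keeps the weight of the query small enough for this slack to suffice (Lemma~\ref{lem:step}).

\paragraph{Construction of the hybrid success probability.}
Add a new node $o$ and an edge $(t,o)$ of probability $1$.
The policy ignores this edge and never selects $o$.
We continue to write $V$ for the original nodes.
Let $R(\phi)$ be the set of nodes that can reach $o$ in $\phi$, including $o$, and put
\[
M(\phi)=\prod_{v\in R(\phi)\cap V}(1-x_v),\qquad\text{so that}\qquad \Pr[t\in\Gamma(Z_x,\Phi)]=1-\E[M(\Phi)].
\]

\begin{definition}[Hybrid success probability]
Let $\Phi'$ be an independent copy of $\Phi$, and let $S'=V(\pi,\Phi')$.
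For every realization $\phi$, define
\[
H(\phi)=\Pr_{\Phi'}\Big[o\in\Gamma\big(S',(\Phi'_{S'},\phi_{V\setminus S'})\big)\Big].
\]
\end{definition}

Here the edges of a seed in $\Phi'$ replace its edges in $\phi$, whereas the hybrid policy of~\cite{PC19} takes a union of copies.
Part (b) of the next lemma depends on this difference.
For $v\in V$, let $\phi^{-v}$ be $\phi$ with all out-going edges of $v$ blocked, and let
\[
q_v(\phi)=1-\prod_{(v,u):\,u\in R(\phi^{-v})}(1-p_{vu}),
\]
where the product is over the edges from $v$ into $R(\phi^{-v})$.

\begin{lemma}\label{lem:hybrid}
The function $H$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[H(\Phi)]=\Pr[t\in\Gamma(V(\pi,\Phi),\Phi)]$.
\item[(b)] If $\phi$ and $\tilde\phi$ differ only on out-going edges of $v$, then $|H(\phi)-H(\tilde\phi)|\le1-x_v$.
\item[(c)] $H(\phi)\le\sum_{v\in V}x_vq_v(\phi)$ for every $\phi$.
\end{enumerate}
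\end{lemma}

\paragraph{Construction of the exploration tree.}
The tree we use describes a search of the graph.
It depends on the policy only through the weights.

\begin{definition}[Exploration tree]\label{def:tree}
Fix an order of the edges, start with $A=\{o\}$, and query the edges in two phases.
\begin{enumerate}
\item While there is an unqueried edge $(v,u)$ with $v\notin A$ and $u\in A$, query the first such edge, and add $v$ to $A$ if it is live.
The \emph{weight} of this query is $y=x_v\prod_e(1-p_e)$, where $e$ ranges over the out-going edges of $v$ that were queried earlier.
\item Query all remaining edges in order, each with weight $y=0$.
\end{enumerate}
The \emph{exploration tree} $\T$ is the binary decision tree of this procedure.
Its leaves are the realizations.
An internal node $s$ carries the probability $p_s$ of the queried edge and the weight $y_s$.
It has a live child $s1$ and a blocked child $s0$.
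\end{definition}

For a node $s$ of $\T$, let $Y_s$ be the sum of $p_{s'}y_{s'}$ over the proper ancestors $s'$ of $s$.
Let $a_s\in[0,1]$ be the mean of $H$ when the edges queried before $s$ have the states recorded at $s$ and all other edges are sampled independently with their probabilities.
Put
\[
c_s=1-Y_s,\qquad r_s=a_s-Y_s,\qquad\text{so that}\qquad r_s\le c_s\le1.
\]
Thus $r_s$ is the part of the policy's success probability that the queries so far do not account for.
Define the \emph{surrogate failure probability} $m_s\in[0,1]$ by
\begin{equation}\label{eq:m}
m_s=\begin{cases}
\exp(-r_s^+)&\text{if $s$ is a leaf},\\
p_s(1-y_s)\,m_{s1}+(1-p_s)\,m_{s0}&\text{otherwise}.
\end{cases}
\end{equation}
At an internal node we have $a_s=p_sa_{s1}+(1-p_s)a_{s0}$, and hence
\begin{equation}\label{eq:rec}
c_{s1}=c_{s0}=c_s-p_sy_s,\qquad r_s=p_sr_{s1}+(1-p_s)r_{s0}+p_sy_s.
\end{equation}
Suppose that $s$ queries an out-going edge of $v$, so that $y_s\le x_v$.
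Using the same states for all other edges in the two children, Lemma~\ref{lem:hybrid}(b) gives the \emph{jump bound}
\begin{equation}\label{eq:jump}
r_{s1}-r_{s0}=a_{s1}-a_{s0}\le1-x_v\le1-y_s.
\end{equation}

The next lemma relates the surrogate to the true failure probability.
Its proof rests on an exact cancellation over the position of the first live edge of each node.

\begin{lemma}\label{lem:surrogate}
$\E[M(\Phi)]\le m_{\mathrm{root}}$.
\end{lemma}

From here on the graph plays no role.
Let $U(c,m)=c(1-m)+\eta(m)$.

\begin{lemma}\label{lem:entropy}
Every node $s$ of $\T$ satisfies $r_s\le U(c_s,m_s)$.
\end{lemma}

At the root, the ratio $U(1,m)/(1-m)$ equals $e/(e-1)$ for $m=1/e$, but it deteriorates as $m$ approaches $1$.
Lemma~\ref{lem:entropy} does not use the jump bound, which enters through the following inequality.
Put
\[
\theta=\frac4{21},\qquad \lambda(c)=\frac47+\theta(1-c).
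\]

\begin{lemma}\label{lem:step}
Let $r\le c\le1$, let $m,y\in[0,1]$, and let $w\ge(r+y-1)^+$.
If $\lambda(c)\,r\le1-m$ and $r\le U(c,m)$, then
\[
1-m-\lambda(c)\,r+y\big(m-\lambda(c)+\theta w\big)\ \ge\ 0.
\]
\end{lemma}

\begin{lemma}\label{lem:linear}
Every node $s$ of $\T$ satisfies $\lambda(c_s)\,r_s\le1-m_s$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
At the root, $c=1$ and $r=\E[H(\Phi)]$.
Lemmas~\ref{lem:surrogate}, \ref{lem:linear} and~\ref{lem:hybrid}(a), in this order, give
\[
\Pr[t\in\Gamma(Z_x,\Phi)]\ \ge\ 1-m_{\mathrm{root}}\ \ge\ \frac47\,\E[H(\Phi)]\ =\ \frac47\,\Pr[t\in\Gamma(V(\pi,\Phi),\Phi)].
\]
This is~\eqref{eq:main}.
Summing over $t\in V$ yields $\E[\sigma(Z_x)]\ge\frac47\sigma(\pi)$.
Now let $\pi$ be optimal for a matroid constraint $\cI$.
Then $x$ is a convex combination of indicator vectors of sets in $\cI$, so Fact~\ref{fact:round} gives $\OPT_N(G,\cI)\ge\frac47\OPT_A(G,\cI)$.
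\end{proof}

\subsection{Lower Bound}\label{sec:lower}

With independent items, no matroid constraint produces a gap above $e/(e-1)=1.5819\ldots$~\cite{AN16}.
Myopic influence maximization behaves differently.

\begin{theorem}\label{thm:lower}
In the IC model with myopic feedback, the adaptivity gap for partition matroid constraints is greater than $1.584$.
In particular, the constant $4/7$ in~\eqref{eq:main} cannot be replaced by $1-1/e$.
\end{theorem}

\begin{proof}[Proof Sketch]
The graph consists of many blocks, each with ten relay nodes.
A relay activates its own target with probability $4/5$.
Each block has many weak sources, and a source that succeeds typically activates all relays of the block except a random one.
The matroid allows one relay per block to be seeded.
An adaptive policy seeds the relay that was left out, sees whether its edge is live, and spends a separate budget on its target only if it is not.
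This yields $8.2$ targets per block in the limit, whereas no fixed seed set yields more than $5.1766$.
\end{proof}

\section{Non-Adaptive Greedy Algorithm}

The greedy algorithm starts from $S=\emptyset$ and, $k$ times, adds a node $v$ that maximizes $\sigma(S\cup\{v\})$.
As usual, we assume oracle access to $\sigma$.

\begin{theorem}\label{thm:greedy}
Under a cardinality constraint, the greedy seed set has influence spread at least $\frac47(1-\frac1e)>0.361$ times that of the optimal adaptive policy with myopic feedback.
\end{theorem}

\begin{proof}
For a monotone submodular function that vanishes on $\emptyset$, greedy attains at least $1-1/e$ times the maximum over sets of size at most $k$~\cite{NWF78}.
By Theorem~\ref{thm:upper}, this maximum is at least $4/7$ of the adaptive optimum.
\end{proof}

For the \emph{adaptive} greedy algorithm, our result does not improve the ratio $1-1/\sqrt e\approx0.393$ of~\cite{DPV21}.

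\section{Conclusion and Future Work}

We have shown that myopic feedback increases the optimal influence spread in the IC model by a factor of at most $7/4$, under any matroid constraint.
Three questions remain.
First, is the gap under a cardinality constraint exactly $e/(e-1)$?
By Theorem~\ref{thm:lower}, a proof would have to use a property that partition matroids lack.
Second, what is the best constant in~\eqref{eq:main}?
Lemma~\ref{lem:hybrid}(b) holds for each realization, while~\eqref{eq:jump} uses it only on average, so there may be room for improvement.
Third, can an efficient algorithm attain $4/7$ of the adaptive optimum?
Our rounding starts from the seed probabilities of an optimal policy, and so it does not provide one.

\begin{thebibliography}{99}

\bibitem{AN16} A.~Asadpour and H.~Nazerzadeh. Maximizing stochastic monotone submodular functions. \emph{Management Science}, 62(8), 2016.

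\bibitem{BBCL14} C.~Borgs, M.~Brautbar, J.~Chayes, and B.~Lucier. Maximizing social influence in nearly optimal time. In \emph{SODA}, 2014.

\bibitem{BSZ19} D.~Bradac, S.~Singla, and G.~Zuzic. (Near) optimal adaptivity gaps for stochastic multi-value probing. In \emph{APPROX/RANDOM}, 2019.

\bibitem{Bur84} D.~L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Annals of Probability}, 12(3), 1984.

\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem{CP19} W.~Chen and B.~Peng. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In \emph{ISAAC}, 2019.

\bibitem{DPV21} G.~D'Angelo, D.~Poddar, and C.~Vinci. Improved approximation factor for adaptive influence maximization via simple greedy strategies. In \emph{ICALP}, 2021. arXiv:2007.09065.

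\bibitem{DPV23} G.~D'Angelo, D.~Poddar, and C.~Vinci. Better bounds on the adaptivity gap of influence maximization under full-adoption feedback. \emph{Artificial Intelligence}, 318, 2023.

\bibitem{AH26} G.~de Azevedo and U.~Hennebelle. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

\bibitem{GK11} D.~Golovin and A.~Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. \emph{Journal of Artificial Intelligence Research}, 42, 2011. Extended version: arXiv:1003.3967.

\bibitem{GNS17} A.~Gupta, V.~Nagarajan, and S.~Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In \emph{SODA}, 2017.

\bibitem{KKT03} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. In \emph{KDD}, 2003.

\bibitem{Len77} E.~Lenglart. Relation de domination entre deux processus. \emph{Annales de l'Institut Henri Poincar\'e B}, 13(2), 1977.

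\bibitem{NWF78} G.~L. Nemhauser, L.~A. Wolsey, and M.~L. Fisher. An analysis of approximations for maximizing submodular set functions~I. \emph{Mathematical Programming}, 14, 1978.

\bibitem{OS07} R.~O'Donnell and R.~A. Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM Journal on Computing}, 37(3), 2007.

\bibitem{PC19} B.~Peng and W.~Chen. Adaptive influence maximization with myopic feedback. In \emph{NeurIPS}, 2019. arXiv:1905.11663.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Missing Proofs of Section~\ref{sec:upper}, Adaptivity Upper Bound}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:hybrid}}]
(a) Let $\psi$ be a partial realization that $\pi$ reaches with positive probability and at which it stops, and let $S=\dom(\psi)$.
The run on $\Phi'$ ends at $\psi$ if and only if $\Phi'_S=\psi$.
Given this event, both $\Phi'_{V\setminus S}$ and $\Phi_{V\setminus S}$ have their original product distribution.
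Hence the pair $\big(S',(\Phi'_{S'},\Phi_{V\setminus S'})\big)$ has the same distribution as $(S',\Phi')$.
Since $(t,o)$ is live almost surely, (a) follows.

(b) On the event $v\in S'$, the realizations $(\Phi'_{S'},\phi_{V\setminus S'})$ and $(\Phi'_{S'},\tilde\phi_{V\setminus S'})$ coincide.
This event has probability $x_v$.

(c) Suppose that $o$ is reachable from $S'$ in $(\Phi'_{S'},\phi_{V\setminus S'})$.
Take a simple live path from $S'$ to $o$.
Let $v$ be its last node in $S'$, and let $u$ be the next node.
The part of the path from $u$ to $o$ contains no seed, so it is live in $\phi^{-v}$.
Thus $v\in S'$, and in $\Phi'$ there is a live edge from $v$ into the fixed set $R(\phi^{-v})$.

The policy does not see $\Phi'_v$ before it selects $v$.
So the event $v\in S'$ is determined by the other edges and is independent of $\Phi'_v$.
For a given $v$, the two events above therefore occur together with probability $x_vq_v(\phi)$.
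A union bound over $v$ proves (c).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:surrogate}}]
For a leaf $\phi$, let $W(\phi)$ be the product of $1-y$ over the queries on its path that are answered ``live''.
Unrolling~\eqref{eq:m} gives
\begin{equation}\label{eq:unroll}
m_{\mathrm{root}}=\E\Big[W(\Phi)\exp\big(-(H(\Phi)-Y_\Phi)^+\big)\Big].
\end{equation}
Note that the first phase of Definition~\ref{def:tree} ends with $A=R(\phi)$.
Indeed, every node added to $A$ can reach $o$, and at the end every edge entering $A$ from outside has been queried and found blocked.

\emph{The queries of one node.}
Fix $v\in V$ and run the first phase on $\phi^{-v}$.
The node $v$ never joins $A$, so the out-going edges of $v$ that are queried are exactly those into $R(\phi^{-v})$.
Call them $e_1,\dots,e_L$, in the order of their queries, and put
\[
\beta_j=\prod_{i\le j}(1-p_{e_i})\qquad(0\le j\le L).
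\]
This list does not depend on $\phi_v$, and $q_v(\phi)=1-\beta_L$.
The first phases on $\phi$ and on $\phi^{-v}$ agree until some $e_j$ is found live in $\phi$.
There are two cases.
\begin{itemize}
\item If no $e_j$ is live in $\phi$, then $v\notin R(\phi)$.
The out-going edges of $v$ contribute $\sum_{j\le L}x_v\beta_{j-1}p_{e_j}=x_v(1-\beta_L)$ to $Y_\phi$, and the factor $1$ to $W(\phi)$.
\item Otherwise let $e_J$ be the first live one.
Then $v\in R(\phi)$, and the first phase queries no out-going edge of $v$ after $e_J$.
The out-going edges of $v$ contribute $x_v(1-\beta_J)$ to $Y_\phi$, and the factor $1-x_v\beta_{J-1}$ to $W(\phi)$.
\end{itemize}
Below, $L$, $J$ and $\beta_j$ always refer to the node $v$ of the term in which they appear.

\emph{A pointwise bound.}
By Lemma~\ref{lem:hybrid}(c),
\[
H(\phi)-Y_\phi\le\sum_{v\in R(\phi)\cap V}x_v(\beta_J-\beta_L),
\]
and the right side is non-negative.
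Since $(1-z)e^z$ decreases on $[0,1]$, we also have $1-x\beta\ge(1-x)e^{x(1-\beta)}$ for all $x,\beta\in[0,1]$.
Define
\[
\xi_v(\phi)=\begin{cases}1+\beta_L-\beta_{J-1}-\beta_J&\text{if }v\in R(\phi),\\0&\text{otherwise}.\end{cases}
\]
The last two inequalities give
\begin{equation}\label{eq:pointwise}
W(\phi)\,e^{-(H(\phi)-Y_\phi)^+}\ \ge\ M(\phi)\exp\Big(\sum_{v\in V}x_v\xi_v(\phi)\Big)\ \ge\ M(\phi)\Big(1+\sum_{v\in V}x_v\xi_v(\phi)\Big).
\end{equation}

\emph{Cancellation.}
We claim that $\E[M(\Phi)\xi_v(\Phi)]=0$ for each $v\in V$.
Condition on all edges except the out-going edges of $v$.
This fixes $e_1,\dots,e_L$.
On the event $v\in R(\Phi)$, the set $R(\Phi)$ consists of the nodes that can reach $o$ or $v$ in $\Phi^{-v}$, so $M(\Phi)$ is constant on this event.
Off this event, $\xi_v=0$.
Finally, $J=j$ has conditional probability $\beta_{j-1}-\beta_j$, so the conditional mean of $\xi_v$ is
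\[
\sum_{j=1}^L(\beta_{j-1}-\beta_j)(1+\beta_L-\beta_{j-1}-\beta_j)
=(1-\beta_L)(1+\beta_L)-\sum_{j=1}^L(\beta_{j-1}^2-\beta_j^2)=0.
\]
This proves the claim.
Taking expectations in~\eqref{eq:pointwise} and using~\eqref{eq:unroll} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:entropy}}]
Let $D_s=c_sm_s-(1-a_s)$.
Since $c_s-r_s=1-a_s$, the lemma is equivalent to $D_s\le\eta(m_s)$.
We prove this by induction from the leaves.

At a leaf, $D_s=r_sm_s-(1-a_s)(1-m_s)\le r_s^+m_s=\eta(m_s)$.

At an internal node, write $p=p_s$ and $y=y_s$.
By~\eqref{eq:m} and~\eqref{eq:rec},
\[
D_s=p(1-y)D_{s1}+(1-p)D_{s0}+py\,m_s-py(1-a_{s1}).
\]
We drop the last term and apply the induction hypothesis to get
\[
D_s\le p(1-y)\,\eta(m_{s1})+(1-p)\,\eta(m_{s0})+py\,m_s.
\]
If $py=1$, then $m_s=0$ and the right side is $0=\eta(m_s)$.
Otherwise the two coefficients of $\eta$ sum to $1-py>0$, and the concavity of $\eta$ gives
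\[
D_s\le(1-py)\,\eta\Big(\frac{m_s}{1-py}\Big)+py\,m_s=\eta(m_s)+m_s\big(\ln(1-py)+py\big)\le\eta(m_s).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
We first prove two claims about the functions
\[
P(c,m)=1-\lambda(c)-m\,U(c,m),\qquad B(c,m)=\tfrac47-m-\theta m(c+\ln m).
\]
We use the following bounds for $m\in[0,1]$:
\begin{equation}\label{eq:tangent}
\eta(m)\le0.368,\qquad \eta(m)\le0.549-0.4m.
\end{equation}
They hold because the maxima of $\eta(m)$ and $\eta(m)+0.4m$ are $e^{-1}$ and $e^{-0.6}=0.5488\ldots$, respectively.

\begin{claim}\label{cl:P}
$P(c,m)\ge0$ for all $c,m\in[0,1]$.
\end{claim}

\begin{proof}
The function $P$ is affine in $c$, so it suffices to check $c=0$ and $c=1$.
We have $P(0,m)=\frac5{21}+m^2\ln m\ge\frac5{21}-\frac1{2e}>0$.
By~\eqref{eq:tangent} and $1.549^2<2.4$,
\begin{equation}\label{eq:Pone}
P(1,m)\ \ge\ \frac37-m(1.549-1.4m)\ \ge\ \frac37-\frac{1.549^2}{5.6}\ >\ 0.
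\end{equation}
\end{proof}

\begin{claim}\label{cl:Q}
Let $Q(c,m)=P(c,m)-\frac1{4\theta}\big(B(c,m)^+\big)^2$.
Then $Q(c,m)\ge0$ whenever $0\le c\le1$ and $e^{-c}\le m\le1$.
\end{claim}

\begin{proof}
In this region $c+\ln m\ge0$, so $B\le\frac47-m$.
If $m\ge\frac47$, then $Q=P$ and Claim~\ref{cl:P} applies.
Otherwise $0.367<m<\frac47$, and throughout $-\ln m\le c\le1$ we have
\[
\frac{\partial Q}{\partial c}=\theta-m(1-m)+\frac m2B^+\le\frac4{21}-\frac{5m}7+\frac{m^2}2<0.
\]
For the last step, the quadratic decreases for $m\le\frac57$ and is less than $-0.004$ at $m=0.367$.
It therefore suffices to treat $c=1$.

We have $Q(1,m)=K(m,m-\eta(m))$, where
\[
K(m,\nu)=\frac37-m+m\nu-\frac1{4\theta}\Big(\big(\tfrac47-m-\theta\nu\big)^+\Big)^2
\]
is non-decreasing in $\nu$.
By~\eqref{eq:tangent},
\[
m-\eta(m)\ \ge\ \ell(m):=\max\{m-0.368,\ 1.4m-0.549\},
\]
and the two lines meet at $m=0.4525$.
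So it suffices to show that $K(m,\ell(m))\ge0$ for $m\ge0.367$.

The function $\frac47-m-\theta\ell(m)$ is decreasing and is positive at $0.4525$.
Let $m_*>0.4525$ be its zero.
For $m\ge m_*$ we have $K(m,\ell(m))=\frac37-m(1.549-1.4m)>0$, as in~\eqref{eq:Pone}.
On each of the intervals $[0.367,0.4525]$ and $[0.4525,m_*]$, the function $\ell$ has a constant slope $\alpha$, and $K(m,\ell(m))$ is a quadratic with leading coefficient
\[
\alpha-\frac{(1+\theta\alpha)^2}{4\theta}=-\frac{(1-\theta\alpha)^2}{4\theta}\le0.
\]
By concavity, only the endpoints need to be checked.
We have already checked $m_*$.
Since $\frac1{4\theta}=\frac{21}{16}$, the other two give
\begin{align*}
K(0.367,\,-0.001)&>0.0612-\tfrac{21}{16}(0.2047)^2>0.006,\\
K(0.4525,\,0.0845)&>0.0143-\tfrac{21}{16}(0.1029)^2>0.0004.\qedhere
\end{align*}
\end{proof}

We now prove the lemma.
Write $\lambda=\lambda(c)>0$, and denote the quantity to be bounded by
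\begin{align*}
T&=(1-m-\lambda r)+y(m-\lambda+\theta w)\\
&=1-(1-y)m-\lambda(r+y)+\theta yw.
\end{align*}
If $m\ge\lambda$, then both terms in the first line are non-negative.
So assume that $m<\lambda$.

\emph{Case 1: $r\le0$.}
The second line gives $T\ge y-\lambda(r+y)$, which is non-negative if $r+y\le0$.
Otherwise, note that $\lambda=\frac{16}{21}-\theta c\le1-\theta r\le1-r$ and that $r+y\le y(1+r)$.
Hence $\lambda(r+y)\le y(1-r^2)\le y$, and $T\ge0$.

\emph{Case 2: $r>0$ and $r+y\le1$.}
Now $0<c\le1$.
Using $w\ge0$, $y\le1-r$, $r\le U(c,m)$ and Claim~\ref{cl:P}, we get
\[
T\ge1-m-\lambda r-(1-r)(\lambda-m)=1-\lambda-mr\ge P(c,m)\ge0.
\]

\emph{Case 3: $r>0$ and $z:=r+y-1>0$.}
Again $0<c\le1$.
We have $U(c,m)\ge r$, $U(c,e^{-c})=c\ge r$ and $U(c,1)=0<r$.
By continuity, there is $\hat m\in[\max\{m,e^{-c}\},1]$ with $U(c,\hat m)=r$, which means that $c-r=\hat m(c+\ln\hat m)$.
Using $\hat m\ge m$, $w\ge z$ and $y=1-r+z$, we obtain
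\begin{align*}
T&\ge1-(1-y)\hat m-\lambda(r+y)+\theta yz\\
&=(1-\lambda-\hat mr)-z\big(\lambda-\hat m-\theta(1-r)\big)+\theta z^2\\
&=P(c,\hat m)-z\,B(c,\hat m)+\theta z^2.
\end{align*}
The last equality uses $\lambda-\theta(1-r)=\frac47-\theta(c-r)$.
The minimum of the final expression over $z\ge0$ is $Q(c,\hat m)$, which is non-negative by Claim~\ref{cl:Q}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:linear}}]
Let $\Delta_s=1-m_s-\lambda(c_s)r_s$.
We show that $\Delta_s\ge0$ by induction from the leaves.
This is clear if $r_s\le0$, because $\lambda(c_s)>0$.
So assume that $r_s>0$.

At a leaf, write $r=r_s$.
Since $0<r\le c_s\le1$, we have $\lambda(c_s)\le\lambda(r)$ and
\[
1-m_s=1-e^{-r}\ge r-\frac{r^2}2+\frac{r^3}6-\frac{r^4}{24}\ge r-\frac{r^2}2+\frac{r^3}8.
\]
Therefore $\Delta_s\ge r\big(\frac5{21}-\frac{13}{42}r+\frac18r^2\big)$.
The quadratic has discriminant $-41/1764$, so it is positive.

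At an internal node, write $p=p_s$, $y=y_s$ and $c=c_{s1}=c_{s0}$.
Then $\lambda(c_s)=\lambda(c)-\theta py$, and~\eqref{eq:m} gives
\[
1-m_s=p(1-m_{s1})+(1-p)(1-m_{s0})+py\,m_{s1}.
\]
Together with~\eqref{eq:rec}, this yields the identity
\begin{equation}\label{eq:slack}
\Delta_s=(1-p)\Delta_{s0}+p\Big[\Delta_{s1}+y\big(m_{s1}-\lambda(c)+\theta r_s\big)\Big].
\end{equation}
By~\eqref{eq:rec} and the jump bound~\eqref{eq:jump},
\[
r_{s1}-r_s=(1-p)(r_{s1}-r_{s0})-py\le1-y.
\]
Since also $r_s>0$, we have $r_s\ge(r_{s1}+y-1)^+$.
Now apply Lemma~\ref{lem:step} with $r=r_{s1}$, $m=m_{s1}$ and $w=r_s$.
Its two remaining assumptions are the induction hypothesis and Lemma~\ref{lem:entropy}, both at $s1$.
It shows that the bracket in~\eqref{eq:slack} is non-negative.
As $\Delta_{s0}\ge0$ by induction, we conclude that $\Delta_s\ge0$.
\end{proof}

\section{Missing Proof of Section~\ref{sec:lower}, Adaptivity Lower Bound}

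\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Let $0<\delta\le0.1$ be such that $1/\delta$ is a multiple of $5$.
Let $N$ be a positive integer, and put $h=N/\delta$.
The graph has $N$ disjoint blocks, and block $i$ contains the following nodes.
\begin{itemize}
\item Ten \emph{targets} $t_{i1},\dots,t_{i,10}$.
\item Ten \emph{relays} $u_{ij}$, where $u_{ij}$ has an edge of probability $0.8$ to $t_{ij}$.
\item Ten \emph{hubs} $g_{ij}$, where $g_{ij}$ has an edge of probability $1$ to each $u_{il}$ with $l\ne j$.
\item $h$ \emph{block sources}, each with an edge of probability $\delta/10$ to every hub of the block.
\item For each target, $h$ \emph{target sources}, each with an edge of probability $\delta$ to that target.
\end{itemize}
A feasible set contains at most $h$ block sources in total, at most $h/5$ target sources in total, at most one relay from each block, and no other node.
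This is a partition matroid.

As in~\cite{PC19}, we weight the targets by attaching to each a directed path of probability-one edges, all paths having the same length.
As this length grows, the other nodes become negligible.
It therefore suffices to compare the expected numbers of active targets.

\begin{claim}\label{cl:adaptive}
For fixed $\delta$ and $N\to\infty$, some feasible policy activates at least $(8.2-o(1))N/(1+2\delta)$ targets in expectation.
\end{claim}

\begin{proof}
The policy treats the blocks in order.
In block $i$, it selects block sources until one of them activates a hub.
It takes the least $j$ for which $g_{ij}$ is activated, and selects $u_{ij}$.
If the edge $(u_{ij},t_{ij})$ is blocked, it selects sources of $t_{ij}$ until one succeeds.
The block is then \emph{finished}.
The policy stops as soon as its next selection would exceed a budget.
No supply of sources runs out before the corresponding budget does.

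In a finished block, all relays and the target $t_{ij}$ are active.
The edges of the other nine relays are never observed, so each is live with probability $0.8$ given the whole run.
A finished block thus has $1+9\cdot0.8=8.2$ active targets in conditional expectation.

With unlimited supplies and budgets, the blocks would use independent and identically distributed numbers of sources.
The mean number of block sources per block would be
\[
\frac1{1-(1-\delta/10)^{10}}\le\frac1{1-e^{-\delta}}\le\frac{1+\delta}{\delta},
\]
and the mean number of target sources would be $1/(5\delta)$.
By the law of large numbers, the first $\lfloor N/(1+2\delta)\rfloor$ blocks are finished within both budgets with probability $1-o(1)$.
\end{proof}

\begin{claim}\label{cl:nonadaptive}
Let $\gamma=-\ln(1-\delta)/\delta$.
Under every feasible seed set, the expected number of inactive targets is at least
\[
N\Big(0.2+9\big(0.2+0.8e^{-0.9\gamma}\big)e^{-\gamma/45}\Big).
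\]
\end{claim}

\begin{proof}
By monotonicity, we may assume that the set contains one relay from every block.
Suppose that it contains $\mu_i/\delta$ block sources of block $i$ and $b_{ij}/\delta$ sources of $t_{ij}$.
Then $\sum_i\mu_i\le N$ and $\sum_{i,j}b_{ij}\le0.2N$.

If $u_{ij}$ is a seed, then $t_{ij}$ is inactive with probability $0.2e^{-\gamma b_{ij}}$.
If $u_{ij}$ is not a seed, then it is inactive with probability $(1-\delta/10)^{9\mu_i/\delta}\ge e^{-0.9\gamma\mu_i}$.
In that case $t_{ij}$ is inactive with probability at least
\[
\big(0.2+0.8e^{-0.9\gamma\mu_i}\big)e^{-\gamma b_{ij}}.
\]
Both expressions for $t_{ij}$ are convex and non-increasing in $(\mu_i,b_{ij})$.
Let $b\in[0,0.2]$ be the average of $b_{ij}$ over the $N$ targets whose relay is a seed.
By Jensen's inequality, the expected number of inactive targets, divided by $N$, is at least
\[
0.2e^{-\gamma b}+9\big(0.2+0.8e^{-0.9\gamma}\big)e^{-\gamma(0.2-b)/9}.
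\]
Since $1\le\gamma\le1.1$, the derivative of this expression in $b$ is at least $\gamma(0.48-0.2)>0$.
Its minimum is therefore at $b=0$, which gives the claim.
\end{proof}

Let the path length tend to infinity, then $N\to\infty$, and finally $\delta\to0$, so that $\gamma\to1$.
By Claims~\ref{cl:adaptive} and~\ref{cl:nonadaptive}, the adaptivity gap is at least
\[
\frac{8.2}{9.8-9\,(0.2+0.8e^{-0.9})\,e^{-1/45}}\ >\ \frac{8.2}{5.1766}\ >\ 1.584.
\]
If~\eqref{eq:main} held with $1-1/e$ in place of $4/7$, then Fact~\ref{fact:round} would bound this gap by $e/(e-1)<1.582$, a contradiction.
\end{proof}

\end{document}
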